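\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\val}{\mathrm{val}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}
\begin{document}
\title{Generalized Backgammon is Hard with Fair Dice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider backgammon on a board of arbitrary length, played from a given
position with two fair six-sided dice and no doubling cube. In earlier
hardness proofs, the reduction chooses the rolls. We show that with fair dice
it is EXPTIME-Hard to tell whether the probability of winning under optimal
play is close to 0 or close to 1, when piece counts are written in binary.
With polynomially many pieces the same task is PSPACE-Hard. Deciding whether
the probability of winning within $t$ turns reaches a threshold is
EXPTIME-Complete when the counts and $t$ are binary, and PSPACE-Complete when
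they are unary. Without a turn limit, a recent preprint on stochastic games
yields membership in EXPTIME, and hence EXPTIME-Completeness for binary counts.
\end{abstract}

\section{Introduction}
In backgammon, two players race their pieces in opposite directions, blocking
and capturing each other along the way. Dice determine the available moves,
so the basic question about a position is how likely each player is to win.
Programs have estimated this probability well for decades
\cite{berliner,tesauro}. In theoretical terms, backgammon is a simple
stochastic game \cite{condon} with a very large state space, a connection
discussed by Kalai \cite{kalai}.

Demaine asked for the complexity of backgammon in 2001 \cite{demaine}. The only
answer we know of is due to Witter \cite{witter}, who lengthened the board and
gave NP-, PSPACE- and EXPTIME-Hardness reductions for three settings. In all
three, the reduction supplies the rolls. For the EXPTIME result, in the
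setting of unknown strategy and unknown rolls (USUR), the rolls even react to
the players' moves. Fair dice would almost never produce such rolls, so these
reductions leave the complexity of the winning probability open. Witter also
asked for upper bounds, noting that captures can prolong a game forever.

We prove hardness for fair dice and an optimal opponent, even under the promise
that one player is almost certain to win. Table~\ref{tab:results} lists the
results. One consequence needs no complexity assumption: for binary piece
counts, no polynomial-time algorithm approximates the winning probability
within any additive constant below $1/2$.

\begin{table}[h]
\centering
\caption{Results on generalized backgammon. The two upper bounds marked $*$ use
the preprint \cite{openai}. No other result of this paper depends on it.}
\label{tab:results}
\begin{tabular}{|l|l|l|l|}
\hline
Rolls & Piece counts & Turn limit & Complexity \\
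\hline
chosen by the reduction & unary & none & EXPTIME-Hard \cite{witter} \\
fair & binary & none & EXPTIME-Complete$^*$ \\
fair & binary & binary & EXPTIME-Complete \\
fair & unary & none & PSPACE-Hard, in EXPTIME$^*$ \\
fair & unary & unary & PSPACE-Complete \\
chosen by either player & binary & none & in EXPTIME \\
\hline
\end{tabular}
\end{table}

The encoding matters when comparing with \cite{witter}, which allows only
polynomially many pieces. Our EXPTIME-Hard positions have boards of polynomial
length but exponentially many pieces. For polynomially many pieces and no turn
limit, we leave a gap between PSPACE and EXPTIME. Both encodings have also been
studied for Kalah \cite{kalah}.

Two obstacles arise once the dice are fair. The first is that neither the dice
nor the players will maintain our gadgets. We therefore shut White out of the
game, so that White's pieces become fixed walls. Black must find a use for
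every roll between these walls or else release White. Two reservoirs of black
pieces absorb the rolls. The level of one stores the state of a machine, and
the level of the other prevents Black from performing two steps at once.

The second obstacle is that a player who is shut out cannot serve as the
universal player of an alternating machine. Instead, we extract weak coins from
the fluctuations of the dice and have Black carry out an interactive proof.

Several ingredients are borrowed. Replacing an opponent by chance goes back to
Papadimitriou \cite{nature}. The interactive proof is sum-check
\cite{lfkn,shamir}, applied layer by layer as by Goldwasser, Kalai and Rothblum
\cite{gkr}. The weak coins are those of Santha and Vazirani \cite{sv}. Storing
a finite control in counter values is familiar from vector addition systems
\cite{hp}, and Black's task resembles the control of queueing networks, which
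Papadimitriou and Tsitsiklis proved EXPTIME-Complete \cite{pt}. Our
contribution is to realize such a machine under the rules of backgammon.

Section~\ref{sec:gen} fixes the rules. Section~\ref{sec:hard} gives the
reduction and Section~\ref{sec:correct} analyzes it. Section~\ref{sec:upper}
proves the upper bounds.

\section{Generalized Backgammon and its Value}\label{sec:gen}
The board is a line of $N$ points. Black moves right and has the six rightmost
points as home. White moves left and has the six leftmost. For $1\le d\le 6$, a
player's \emph{$d$-point} is the $d$th point from that player's end.

A roll of two different numbers gives two moves, in either order, and a double
gives four. A move with number $d$ advances one piece by $d$ points. It may not
end on a \emph{blocked} point, one with at least two opposing pieces. If it
ends on a lone opposing piece, that piece is \emph{captured} and put on the
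\emph{bar}. A player with pieces on the bar must enter them before making any
other move, and a $d$ enters on the opponent's $d$-point. In particular, such a
player cannot move while the opponent blocks all six home points.

A player whose remaining pieces are all home may \emph{bear off}: a $d$ removes
a piece from the $d$-point, or from the highest occupied point if that is lower
than $d$. The first to bear off every piece wins. A player must make as many
moves of the roll as possible, and must use the larger number if either number
can be played but not both. A player's \emph{pip count} is the total distance
that their pieces still have to travel. A turn lowers it by at most 24.

\begin{definition}[Position and Value]
A position $P$ lists the pieces on each of the $N$ points and on the bar, and
names the player to roll. The piece counts are written in unary or in binary.
With independent fair dice, $\val(P)$ is the supremum over Black's strategies
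of the infimum over White's strategies of the probability that Black wins. We
define $\val_t(P)$ in the same way for a win within $t$ turns of Black.
\end{definition}

This is the generalization of \cite{witter} with the traditional homes and
dice. As in that paper, a position need not be reachable from any particular
opening. Our positions give both players the same number of pieces.

\section{PSPACE-Hardness and EXPTIME-Hardness}\label{sec:hard}
A single reduction gives both lower bounds. We first define the problem with
fair rolls (FR) and the programs that our positions simulate.

\begin{definition}[Backgammon FR]
Given a position $P$ and a rational $q$, decide whether $\val(P)\ge q$. In
Timed Backgammon FR the input also contains $t$, and the question is whether
$\val_t(P)\ge q$.
\end{definition}

\begin{definition}[Program]
A program is a list of instructions on Boolean registers that start at 0. An
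instruction sets a register, branches on a register, branches two ways at
Black's choice, branches two ways on a coin, accepts, or rejects. The program
has time $T$ if every execution path has at most $T$ instructions.

A $\delta$-weak run is a random execution path, possibly abandoned early, such
that for every path $\pi$ arriving at a coin and each outcome $b$,
\[
\Pr[\text{the run follows $\pi$ and then $b$}]\le
(1-\delta)\Pr[\text{the run follows $\pi$}].
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let $L$ be in EXPTIME. There is a polynomial-time algorithm that maps a word
$z$ of length $n$ to a position $P$ and a number $t$, both in binary, such that
\[
z\in L\ \Rightarrow\ \val_t(P)\ge 1-2^{-n},\qquad
z\notin L\ \Rightarrow\ \val(P)\le 2^{-n}.
\]
If $L$ is in PSPACE, then $t$ and the number of pieces can be made polynomial
in $n$. Since $\val_t\le\val$, Backgammon FR and Timed Backgammon FR are
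EXPTIME-Hard in binary and PSPACE-Hard in unary.
\end{theorem}

\begin{proof}
Let $\delta$ be the absolute constant of Lemma~\ref{lem:coin}.
Lemma~\ref{lem:verifier} turns $z$ into a program $\Pi$ of time $T$. Let $k$ be
the least power of two that exceeds $n$, $\log_2T$, the number of instructions
of $\Pi$, and a sufficiently large absolute constant. Put
\[
E=k^{16},\quad G=E/128,\quad w=k^{22},\quad U=k^{24},\quad H=k^{28},\quad
\tau=EH=w^2 .
\]
In this proof and in Section~\ref{sec:correct}, asymptotic notation refers to
$k\to\infty$ and hides only absolute constants.

\paragraph{Delays.}
A \emph{delay} counts once around a binary counter on $\log_2E$ extra
registers. It has $O(\log k)$ instructions and executes between $E$ and $O(E)$
of them. Before each instruction of $\Pi$ we insert a delay, a \emph{dummy
coin} whose outcome is ignored, and a second delay.

\paragraph{The net.}
We rewrite this program as a finite control with \emph{places} that hold
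tokens. A transition changes the control state. It is plain, or is one outcome
of a coin, or puts a token into a place, or takes a token from a nonempty
place. Each register has two places, one for each value, and a single token
marks the current value. A register instruction takes this token and puts it
into the appropriate place. Black's choices are plain transitions. Acceptance
leads to a plain transition called the \emph{goal}. No transition follows the
goal or a rejection.

We add places $A$, $B$ and $C$, which start with $H+1$, $3E/2+1$ and $0$
tokens. On arriving at any state above, the control first passes through three
housekeeping steps:
\begin{enumerate}
\item either take from $A$ and then put into $A$, or make a plain transition;
\item the same for $B$;
\item put into $C$ and then take from $C$.
\end{enumerate}
These steps and the following program transition form a \emph{round} of at most
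seven transitions. In every run of the net, $A$, $B$ and $C$ hold at most
$H+1$, $3E/2+1$ and $1$ tokens. The coin transitions cut a run into at most
$2T+1$ \emph{epochs}. Each epoch has $O(E)$ rounds, and at least $E$ rounds if
it ends with a coin. The net has $O(k\log k)$ states and $O(k)$ places.

\paragraph{Tracks.}
Take a word $a_1\cdots a_r$ over $\{2,3,4,5,6\}$ in which adjacent letters sum
to at least 7. Its \emph{track} consists of points $p_0<\dots<p_r$ with
$p_i-p_{i-1}=a_i$. White blocks all other points between $p_0$ and $p_r$. A
black piece on $p_{i-1}$ then has exactly one move, its \emph{next letter}
$a_i$.

\paragraph{Gate gadgets.}
For integers $0\le\lo\le\hi\le H$ and $-\lo\le\Delta\le H-\hi$, the \emph{gate}
$\Gamma(\lo,\hi,\Delta)$ is the word
\[
\underbrace{5\,(5\,6)^{E-1}}_{\text{ascent}}\;
\underbrace{(4\,6)^{H-\hi}\,(3\,6)^{H-\hi+\lo}\,(4\,6)^{\lo+\Delta}}_{\text{core}}\;
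\underbrace{(2\,6)^{E+G}}_{\text{descent}} .
\]
It has at most $8H$ letters, of which at most $4H$ are sixes. A piece is
\emph{inside} the gate when it is strictly between the gate's first and last
points. The gate \emph{fires} when a piece plays the last letter of the core.
The piece is \emph{in the core} from the end of its ascent until that firing.
As we will see, the core tests that a quantity $X$ lies roughly in $[\lo,\hi]$
and adds $\Delta$ to it. The ascent keeps a second piece out of all cores.

A \emph{code} is a pair $(\theta,s)$, where $s$ is a state of the net and the
tag $\theta$ is $0$, or $+Q$ or $-Q$ for a place $Q$. Number the codes
$1,2,\dots$ lexicographically. There are $o(k^4)$ of them, and $X\approx\sigma U$
will represent code $\sigma$. The gate
$\Gamma(\sigma U-U/2,\ \sigma'U+U/2,\ iU)$ is said to \emph{send} each code
$c\in[\sigma,\sigma']$ to $c+i$. We call such gates \emph{ordinary}. The
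reduction uses the following gates.
\begin{itemize}
\item Each transition $s\to s'$ other than a coin has a \emph{private} ordinary
gate. It sends only $(0,s)$, to $(\theta,s')$. Here $\theta$ is $+Q$ for a put
into $Q$, $-Q$ for a take from $Q$, and $0$ otherwise.
\item Each place $Q$ has two ordinary gates. Its \emph{entrance} sends every
$(+Q,s)$ to $(0,s)$, and its \emph{exit} sends every $(-Q,s)$ to $(0,s)$.
\item Suppose a coin leads from code $\sigma$ to codes $\sigma_0$ and
$\sigma_1$, all with tag 0. For each integer $j$ with $|j|\le k^2/4$ there is a
\emph{coin gate}
\[
\Gamma\bigl(\sigma U+(j-1)w,\ \sigma U+(j+1)w,\ (\sigma_b-\sigma)U-jw\bigr),
\]
where $b=1$ if $j>0$ and $b=0$ otherwise. It sends $\sigma$ to $\sigma_b$.
\item The \emph{dead} gate $\Gamma_0=\Gamma(0,0,0)$ sends no code.
\end{itemize}
A round thus corresponds to at most 14 gates.

\paragraph{Lines.}
Our word is a concatenation of \emph{lines}. Each private or coin gate $\Gamma$
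has the line $\Gamma\,\Gamma_0$, except that the line of the goal gate comes
last and has no dead gate. There is one \emph{dump} line $5\,\Gamma_0$. Each
place has a line made of its entrance, a \emph{corridor}, its exit and
$\Gamma_0$. With $m=3\cdot10^7H$, the corridors of $A$, $B$ and $C$ are
\[
(3\,4)^m,\qquad (5\,2)^m,\qquad (3\,4)^{7200H},
\]
and the other corridors are empty words. Adjacent letters always sum to at
least 7. Define
\begin{align*}
X&=\text{the number of pieces in corridor $A$ whose next letter is 4},\\
Y&=\text{the number of pieces in corridor $B$ whose next letter is 2}.
\end{align*}

\paragraph{The position.}
Let the track span $\ell$ points, including the blocked ones. From left to
right the board consists of White's home, White's \emph{runway} of $10^6\ell$
points, the track, Black's runway of $10^3\ell$ points, and Black's home. The
last point of the track also counts as the first point of Black's runway. Let
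$M=k(T\tau+N)$.

White has $M$ pieces on each home point and on each blocked point of the track,
two pieces on the rightmost point of White's runway, and one piece on the bar.

Black has $M$ pieces on the 2-point and $200k^2$ on each other home point.
Black has $M$ pieces at the start of each line, except that the last line gets
a single \emph{goal piece}. Each initial token of a register is a black piece
at the start of its place's exit. For corridor $A$ let $h=H$, and for corridor
$B$ let $h=3E/2$. In each of them, for $i=1,\dots,h$, the piece holding
\emph{slot} $i$ is placed $im/h$ pairs of letters before the corridor's end. A
further \emph{spare} is placed at the corridor's start. We then advance by one
letter the pieces in all slots of $B$ and in the first $\sigma^*U$ slots of
$A$, where $\sigma^*$ is the code of the start state with tag 0. Thus
initially $X=\sigma^*U$ and $Y=3E/2$.

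Finally, we add pieces to both 1-points until each player has $p=2\ell M$
pieces. Black rolls first, and $t=kpN$.

\paragraph{Size and correctness.}
There are polynomially many gates of polynomial length, so $N=k^{O(1)}$ and
$p,t\le Tk^{O(1)}$. The construction takes polynomial time in binary, and also
in unary if $T$ is polynomial. If $z\in L$, Lemmas~\ref{lem:verifier}
and~\ref{lem:black} give $\val_t(P)\ge1-2^{-\Omega(k^2)}$. Otherwise,
Lemmas~\ref{lem:verifier} and~\ref{lem:white} give
$\val(P)\le2^{-n-1}+2^{-\Omega(k^2)}$. The choice of $k$ yields the stated
bounds. \qed
\end{proof}

The next lemma adapts the protocol of \cite{gkr}. We include the proof because
our coins are weak.

\begin{lemma}\label{lem:verifier}
Fix $\delta>0$ and $L$ in EXPTIME. From a word $z$ of length $n$, one can
compute in polynomial time a program and a time bound $T\le2^{n^{O(1)}}$ for it
with the following properties. If $z\in L$, Black can force acceptance whatever
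the coins show. If $z\notin L$, every $\delta$-weak run accepts with
probability at most $2^{-n-1}$. If $L$ is in PSPACE, $T$ can be made polynomial.
\end{lemma}

\begin{proof}
By \cite{cks}, an alternating machine decides $L$ in polynomial space and time
$D$, where $D$ is exponential in general and polynomial for $L$ in PSPACE. We
may assume that it branches two ways, alternates strictly from an existential
start, and always runs for exactly $D$ steps, with $D$ even. Encode
configurations by $S$ bits, the first of which marks acceptance. Let the
circuits $f_0,f_1$ compute the two successors. Put
\[
V_0(c)=c_1,\qquad V_i(c)=1-V_{i-1}(f_0(c))\,V_{i-1}(f_1(c)).
\]
Then $z\in L$ if and only if $V_D$ is 1 at the initial configuration.

Write a 3-CNF stating that $a=f_0(c)$, that $b=f_1(c)$, and that $y$ lists the
values on the wires of these circuits. Let $\Phi(c,a,b,y)$ be its
arithmetization as a product over the clauses. Over $\mathrm{GF}(2^e)$, the
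multilinear extensions $\tilde V_i$ satisfy
\[
\tilde V_i(r)=\sum_{c,a,b,y\text{ Boolean}}
\mathrm{eq}(r,c)\,\Phi(c,a,b,y)\,
\bigl(1-\tilde V_{i-1}(a)\tilde V_{i-1}(b)\bigr),
\]
where $\mathrm{eq}(r,c)=\prod_j(r_jc_j+(1-r_j)(1-c_j))$. Indeed, both sides are
multilinear in $r$ and agree on Boolean $r$. Let $d=n^{O(1)}$ exceed the degree
of the summand and the number of its variables.

The program maintains a claimed value of some $\tilde V_i(r)$, starting with
the claim that $z\in L$. It removes the summation variables one at a time. For
each, Black supplies a polynomial of degree at most $d$, claimed to be the sum
over the later variables. The program checks that its values at 0 and 1 add up
to the current claim. It then tosses a field element for the variable and takes
the polynomial's value there as the new claim.

This leaves a claim about the summand at one point $(c,a,b,y)$. Black supplies
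a polynomial $g(x)$ of degree at most $d$, claimed to be
$\tilde V_{i-1}(a+x(b-a))$. The program checks the summand using $g(0)$ and
$g(1)$, tosses $x$, and continues with the claimed value $g(x)$. A claim about
$\tilde V_0(r)=r_1$ is checked directly. The program accepts if every check
passes.

Truthful answers pass all checks when $z\in L$. If a claim is false, any
polynomial that passes the check differs from the true one. The next claim is
then true for at most $d$ field elements, which are determined before the $e$
coins are tossed. At most $dD$ field elements are tossed in all. So for
$z\notin L$, a $\delta$-weak run accepts with probability at most
$d^2D(1-\delta)^e$.

Take the least $e=2\cdot3^j$ with $e\ge\delta^{-1}(n+1+\log_2(d^2D))$. The
irreducible polynomial $x^e+x^{e/2}+1$ defines the field \cite{vanlint}. The
procedure uses polynomial space and $Dn^{O(1)}$ steps, so it can be written as
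a program of polynomial size and time $Dn^{O(1)}$. \qed
\end{proof}

\section{Correctness of the Reduction}\label{sec:correct}
Both players will finish the game by the familiar technique of closing out the
opponent and clearing the home from the rear. We analyze that ending first.
Throughout, $p\le2^{O(k)}$, and \emph{almost certainly} means with probability
$1-2^{-\Omega(k^2)}$.

\begin{lemma}\label{lem:close}
Suppose that the following hold for one of the players.
\begin{enumerate}
\item The player has no piece on the bar and the opponent has at least one. At
most $b$ opposing pieces are on the bar or alone on a point, and the player has
at least $100(b+k^2)$ pieces on each home point.
\item No six consecutive blocked points lie ahead of any of the player's pieces.
\item The player's runway holds no opposing piece and has at least
$100(\lambda+k^2)$ points. The player has a piece on its point farthest from
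home, and no piece more than $\lambda$ points behind that one.
\item The opponent's pip count is at least $100p$.
\end{enumerate}
Then the player can almost certainly win within $O(pN)$ turns.
\end{lemma}

\begin{proof}
The opponent cannot move while all six home points are blocked. The player
brings the pieces behind the runway onto it one at a time. The chosen piece
makes one move whenever the roll permits, and the piece that arrived on the
runway before it plays all other moves. For the first piece, the piece in
condition 3 plays them. By condition 2 the chosen piece advances with
probability at least $11/36>1/4$ per turn. So it almost certainly arrives
within $4(\lambda+k^2)$ turns. Meanwhile its helper travels at most
$96(\lambda+k^2)$ points and stays on the runway. A union bound covers all
pieces.

Next the player moves only runway pieces until all are home, playing the at
most three leftover moves arbitrarily. Suppose that the number of pieces on the
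6-point is odd. The player then plays doubles entirely from the 6-point. At the
first other roll, the player plays the larger number from the 6-point and bears
off with the smaller. This almost certainly happens within $k^2$ turns, so the
6-point stays blocked meanwhile. Once the number is even, the player plays
everything from the 6-point until it is empty, with at most two leftover moves.
No turn ends with a lone piece there. From then on the player moves arbitrarily.

The five lower points stay blocked for another $4(b+k^2)$ turns. The opponent
must enter on every roll containing a 6, and so almost certainly empties the
bar in this time. The two sides have then passed each other. Counted from the
emptying of the 6-point, the player needs at most $3p$ turns and the opponent
needs at least $100p/24>4p$. \qed
\end{proof}

\paragraph{Typical dice.}
From now on, turns are Black's unless stated otherwise. Fix deterministic
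strategies; randomized ones are mixtures of these. For an interval of $u$
turns, let $R_d$ count how often $d$ is rolled, a double counting four times.
Its mean is $7u/18$. In each of the two analyses below we also fix a rule that
\emph{names} a set of rolls before every turn.

The dice are \emph{typical} if, for every interval within the first $kT\tau$
turns, each $R_d$ is within $k\sqrt u$ of its mean, and the number of named
rolls that occur is within $k\sqrt u$ of the sum of their conditional
probabilities. By Azuma's inequality and a union bound over $2^{O(k)}$
intervals, the dice are almost certainly typical. The parameters are chosen so
that
\begin{equation}\label{eq:noise}
k\sqrt u=o(E)\ \text{ for } u=O(H),\qquad
k\sqrt u=o(U)\ \text{ for } u=O(\tau).
\end{equation}

\paragraph{Accounting for the dice.}
Consider an initial part of the game in which no black piece is captured or
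moves beyond the track, White's walls are intact, White has at most one piece
in Black's home, and corridor $C$ holds at most one piece. Suppose also that
each turn leaves a piece on Black's 6-point. Then Black plays every rolled
number from 1 to 5, since that piece could play any number left over. Sixes
can be played only in gates. At home, only the pieces that start on points 3
to 6 can play a number above 1, and each does so at most twice.

For a period between any two moves, let $g_d$ count the moves with number $d$
made in gates, and take $R_d$ over the complete turns of the period. A 3 in
corridor $A$ raises $X$ and a 4 lowers it. A 5 in corridor $B$ raises $Y$ and a
2 lowers it. In corridor $C$, the numbers of threes and fours differ by at most
one. Hence
\begin{align}
\text{change in }X&=(R_3-R_4)+(g_4-g_3)+O(k^2),\label{eq:X}\\
\text{change in }Y&=(R_5-R_2)-(g_5-g_2)-f+O(k^2),\label{eq:Y}
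\end{align}
where $f$ counts the \emph{dumped} fives, those played as the first letter of
the dump line. Along a core, $g_4-g_3$ rises from 0 to $H-\hi$, falls to
$-\lo$, and rises to $\Delta$. When the current code is $\sigma$ and no core is
partly traversed, we call $X-\sigma U$ the \emph{offset}. It is initially zero.

\begin{lemma}\label{lem:black}
If Black can force $\Pi$ to accept, then Black can almost certainly win within
$t$ turns.
\end{lemma}

\begin{proof}
Black follows a run of the net, making the choices that force acceptance. At a
coin, Black uses the gate whose $j$ is nearest to the offset divided by $w$.
One \emph{active} piece at a time is pushed through the whole of the required
gate, or through corridor $C$. In each turn it advances as far as the roll
allows without passing its destination. Of the remaining numbers, ones are
played from the 2-point, threes and fours in corridor $A$, and twos in corridor
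$B$. A five is played in corridor $B$ if $Y<3E/2$, and is dumped otherwise.

Any piece that is not inside a gate needs at least two other moves before it
can play a 6. So a 6 that the active piece cannot use is unplayable, and the
strategy is legal as long as the prescribed moves exist. Black's home stays
blocked and White never moves. Name the rolls that contain the active piece's
next letter, and assume typical dice. We show by induction on the moves that
the prescribed moves exist.

\emph{Time.} A push has at most $14400H$ letters. Since $11/36>1/4$, it takes
at most $57600H$ turns. A round has at most 15 pushes and takes fewer than
$10^6H$ turns. An epoch therefore takes $O(\tau)$ turns, and the whole run
takes $O(T\tau)=o(M)$. No stack of $M$ pieces loses more than half its pieces.

\emph{Corridors.} Write corridor $A$ or $B$ as $(a\,b)^m$. Black plays the
$a$'s with the slots in cyclic order, continuing where the set-up stopped, and
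plays the $b$'s in cyclic order from slot 1. When a piece reaches the end, the
spare takes over its slot. In the next round Black takes the finished piece
through the exit and puts in a new spare. In other rounds Black uses the plain
transition.

The $r$th piece to finish does so on $b$-move number $rm-h+i$, where
$i\in[1,h]$ is its slot. Successive finishes are at least $m/2$ moves apart,
which is longer than two rounds, so a spare is always ready. It remains to show
that $0<X<H$ and $Y>0$.

\emph{The value of $X$.} By \eqref{eq:noise} and \eqref{eq:X}, a coin gate
leaves an offset of absolute value at most $w/2+o(E)$. An ordinary gate shifts
$X$ and $\sigma U$ equally, apart from the dice and error terms. Applying
\eqref{eq:X} from the start of the epoch shows that the offset stays $o(U)$.
So the required coin gate exists, and every push through a gate starts from a
value $x\in[\lo+w/2,\hi-w/2]$ of $X$. During the push,
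\[
0<x-\lo-o(E)\le X\le x+H-\hi+o(E)<H .
\]
During a push through corridor $C$ we have $X=\sigma U+o(U)$, which also lies
strictly between 0 and $H$.

\emph{The value of $Y$.} Nothing has been dumped since the last moment at which
$Y=3E/2$. Suppose that $r$ whole gates have been traversed since then. This
period has $O((r+1)H)$ turns, and $g_5-g_2\le E-rG$. The dice and error terms
of \eqref{eq:Y} are $o(E)\sqrt{r+1}$, hence at most $(r+1)G$ in absolute value.
Therefore $Y\ge E/2-G>0$.

The run accepts, and the goal piece reaches the first point of Black's runway.
Now Lemma~\ref{lem:close} applies with $b=1$ and $\lambda=\ell$. Condition 2
holds because every letter is at most 6. Condition 4 holds because a single
wall contributes more than $10^6\ell M$ to White's pip count. The total number
of turns is $O(pN)\le t$. \qed
\end{proof}

We turn to White's strategy. Until the first capture of a black piece, White
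plays as follows. If the roll allows it, White enters when necessary and then
uses a 1 to capture the goal piece from the wall point next to it. Otherwise
White enters if possible. All other moves are made with one fixed piece of the
two on White's runway. After any capture, including one made while entering,
White follows Lemma~\ref{lem:close}. We show below that these instructions can
almost certainly be carried out. If they cannot, White plays arbitrarily.

Fix any strategy for Black. A piece inside a gate has either next letter 6, or
next two letters $a,6$ with $a\le5$. In the first case put $a=1$. Whenever a
turn begins with pieces inside gates, name the roll $\{a,6\}$ for the leftmost
one. This roll has probability $1/18$.

The \emph{regular part} of the game is the longest initial sequence of at most
$kT\tau$ turns with three properties. Before each turn, White has followed the
instructions and made no capture. Each turn leaves a piece on Black's 6-point.
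All intervals in the sequence obey the bounds for typical dice. If the goal
gate fires in this sequence, the regular part ends with that move.

\begin{lemma}\label{lem:sim}
There is an absolute constant $K$ such that the following hold in the regular
part.
\begin{enumerate}
\item[(a)] At most one piece is in a core at any time.
\item[(b)] Every gate that fires sends the current code, which is obtained from
$\sigma^*$ through the earlier firings. Just after a coin gate fires, the
offset has absolute value at most $2w$.
\item[(c)] Among any $2400H$ consecutive turns, one begins with no piece inside
a gate.
\item[(d)] Every epoch, including an unfinished one, lasts at most $K\tau$
turns.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the first moment at which a statement fails. By (b), no dead gate has
fired earlier, so all track pieces are in their own lines. Regard the pieces
between the end of an entrance's core and the end of the corresponding exit's
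core as the tokens of that place. An exit cannot fire without such a piece. The
earlier firings thus follow a run of the net, and epochs are delimited by the
firings of coin gates. In particular, corridor $C$ holds at most one piece, and
\begin{equation}\label{eq:walls}
0\le X\le H+1,\qquad 0\le Y\le 3E/2+1 .
\end{equation}

Let the \emph{window} run from the start of the latest turn that began with no
piece inside a gate up to the present moment. At most $2400H$ turns, and so at
most $9600H$ moves, are played in it. A whole round would take a piece through
the $14400H$ letters of corridor $C$. So the window contains no whole round,
and it has at most 28 firings.

\emph{(a)} Define the \emph{height} of a piece's passage through a gate as the
number of fives minus the number of twos played in it so far. By
\eqref{eq:noise}, \eqref{eq:Y} and \eqref{eq:walls}, the heights of all
passages in the window sum to at most $3E/2+o(E)$. Those that have fired
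contribute at least $-28G>-E/4$. The others have nonnegative heights, which
therefore sum to less than $2E$. A piece in a core has height $E$, so there
cannot be two.

\emph{(b)} Suppose that a gate fires, and let $x$ be the value of $X$ when the
piece entered its core. By (a), no other piece has since played a 3 or 4 in a
gate, and the code $\sigma$ has not changed. Applying \eqref{eq:X} from the
start of the epoch, and using (d) and \eqref{eq:noise}, gives
$x=\sigma U+o(U)$. The core was traversed within the window. Applying
\eqref{eq:X} and \eqref{eq:walls} at its two turning points gives
\begin{equation}\label{eq:guard}
\lo-o(E)\le x\le\hi+o(E),
\end{equation}
and at the firing $X=x+\Delta+o(E)$. If a gate does not send $\sigma$, its
interval $[\lo,\hi]$ is at distance at least $U/2$ from $\sigma U$. So this
gate sends $\sigma$. For a coin gate, \eqref{eq:guard} says that
$|x-\sigma U-jw|\le w+o(E)$, and the new offset has absolute value at most $2w$.

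\emph{(c)} If (c) fails, the window has $2400H$ turns, and all but the first
begin with a piece inside a gate. On a named roll Black can play both numbers:
either that piece plays $a$ and 6, or it plays 6 and a piece on the 6-point
plays 1. The rules then force Black to play a 6. So at least $133H-o(H)$ sixes
are played in the window. On the other hand, at most 29 passages have completed
their ascent, each using at most $4H$ sixes. Every other passage has used no
more sixes than its height. The total is at most $116H+2E$, a contradiction.

\emph{(d)} An epoch has $O(E)$ firings. Hence $O(E)$ pieces visit corridor $B$
during it, and each plays at most $m=O(H)$ twos there. Passages that fire
during the epoch play $O(E^2)$ twos. Passages that fired earlier end within
$O(H)$ turns by (c), and so play $O(H)$ twos. The home takes $O(k^2)$. In all,
Black plays $O(\tau)$ twos, with a constant that does not depend on $K$. But
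$K\tau$ turns produce $(7K/18-o(1))\tau$ twos, all of which must be played.
This is impossible for large $K$. \qed
\end{proof}

The regular part therefore defines a random execution path of $\Pi$. We say
that this path arrives at an instruction when the dummy coin before that
instruction fires. The path is abandoned when the regular part ends.

\begin{lemma}\label{lem:coin}
This path is a $\delta$-weak run for an absolute constant $\delta>0$.
\end{lemma}

\begin{proof}
Condition on the game up to the end of a turn in which the path arrives at a
coin of $\Pi$. The next coin gate to fire decides its outcome. Let $W_u$ be
$R_3-R_4$ over the following $u$ rolls. This is a symmetric random walk with
bounded steps of variance $4/3$, independent of the past. Recall that
$w=\sqrt\tau$, and put $\alpha=2\sqrt K$.

By the central limit theorem, there is an absolute $\delta>0$ such that
$W_\tau\ge(\alpha+5)w$ with probability at least $2\delta$, for all large $k$.
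Independently, Kolmogorov's inequality shows that with probability at least
$1/2$ we have $|W_u-W_\tau|\le\alpha w$ for all $u\in[\tau,K\tau]$. So with
probability at least $\delta$, we have $W_u\ge5w$ throughout $[\tau,K\tau]$.

Suppose that this happens and that another coin gate fires in the regular part.
Before its core is entered, the epoch has included at least $E$ traversals of
corridor $C$. Together with Lemma~\ref{lem:sim}(d), this places the entry after
$u$ complete turns for some $u\in[\tau,K\tau]$. By \eqref{eq:X}, the offset at
entry is at least $5w-2w-O(k^2)$. Then \eqref{eq:guard} forces $j>0$, and the
outcome is 1. Thus outcome 0 has conditional probability at most $1-\delta$.
The reflected event gives the same bound for outcome 1. \qed
\end{proof}

\begin{lemma}\label{lem:white}
If every $\delta$-weak run of $\Pi$ accepts with probability at most
$\varepsilon$, then $\val(P)\le\varepsilon+2^{-\Omega(k^2)}$.
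\end{lemma}

\begin{proof}
Call a turn of White \emph{live} if White has no piece on the bar or Black's
home has an unblocked point. White moves only in live turns. Suppose the goal
piece is alone and has not reached the end of the track. The point to its right
is then a wall, so White captures in a live turn with probability at least
$1/36$: it suffices to roll a 1 together with an entering number, if one is
needed. Almost certainly, there are at most $k^2$ such turns up to the first
capture. Assume this, assume typical dice, and assume that the goal gate does
not fire in the regular part. By Lemma~\ref{lem:coin}, the assumptions fail
with probability at most $\varepsilon+2^{-\Omega(k^2)}$.

By Lemma~\ref{lem:sim}, the regular part has at most $(2T+1)K\tau<kT\tau$
turns, and the goal piece stays alone during it. White's runway piece moves at
most $24k^2$ points, so White can follow the instructions. The regular part
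must therefore end because White captures, or because Black empties the 6-point
in the next turn.

At that time neither a dead gate nor the goal gate has fired. Every track piece
is thus more than $E$ moves from the end of its line, and none gets there in
the next $k^2+1$ turns. During these turns the goal piece stays alone, and an
empty 6-point cannot be refilled. So in the second case all of White's turns
are live, and White captures in this case too.

We check Lemma~\ref{lem:close} for White, with $b=N+4$ and $\lambda=1002\ell$.
White entered before capturing and has not touched the home, so condition 1
holds. Outside Black's home, black pieces stand only on track points, no two of
which are adjacent. The entered white piece has at most five home points ahead
of it, followed by an empty runway. This gives condition 2. The unmoved runway
piece gives condition 3. At least $M$ black pieces are on the track or the bar,
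so Black's pip count is at least $10^3\ell M\ge100p$. Hence White almost
certainly wins. \qed
\end{proof}

\section{Upper Bounds and Completeness}\label{sec:upper}
Long games cause no difficulty if we work on the graph of positions. For fair
dice without a turn limit we use the following result from a recent preprint
\cite{openai}. Consider an explicitly listed finite turn-based stochastic game,
with integer edge rewards and rational probabilities in binary, of total length
$\Lambda$. Let the payoff be the expectation of the lower limit of the average
reward. Then the vertices of nonnegative value can be computed
deterministically in $2^{O(\log^2(\Lambda+2))}$ bit operations.

\begin{theorem}\label{thm:upper}
\begin{enumerate}
\item Timed Backgammon FR is EXPTIME-Complete when the piece counts and $t$ are
in binary, and PSPACE-Complete when they are in unary.
\item By the result of \cite{openai} just stated, Backgammon FR is in EXPTIME.
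It is therefore EXPTIME-Complete for binary piece counts.
\item If all rolls are chosen by White, or all by Black, then deciding whether
Black can force a win is in EXPTIME, even for binary piece counts.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds are Theorem~\ref{thm:main}. With at most $p$ pieces per player
there are at most $2(p+1)^2(2p+1)^N$ positions. This is exponential in the
input length even when $p$ is binary. Each position and roll allows $O(N^4)$
plays. So we can build, in exponential time, the graph that has a vertex for
each position and for each pair of a position and a roll.

For part 1, compute $\val_t$ by backward induction over at most $2t$ turns of
the two players. All values are multiples of $36^{-2t}$, so this takes
exponential time for binary $t$. For unary $t$, evaluate the same recursion
depth first, without building the graph. This takes polynomial space.

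For part 2, let $q=a/b$ with $b>0$, and give each finished position a loop. Put
reward $b-a$ on the loops where Black has won and $-a$ on every other edge. For
any pair of strategies, the expected mean payoff is
$b\Pr[\text{Black wins}]-a$. So $P$ has nonnegative value exactly when
$\val(P)\ge q$. Since $\log\Lambda$ is polynomial in the input length, the
algorithm of \cite{openai} runs in exponential time.

For part 3, the graph is a reachability game without chance. Mark the positions
that Black has won. Then repeatedly mark any vertex of Black with a marked
successor, and any unfinished vertex of White whose successors are all marked.
Black can force a win exactly from the marked vertices, and the marking takes
time polynomial in the size of the graph. \qed
\end{proof}

Parts 2 and 3 give an upper bound for Backgammon USUR, as requested in
\cite{witter}, whether its unknown rolls are read as fair, hostile or friendly.

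\section{Conclusion}
The hardness of generalized backgammon does not depend on control of the dice.
With fair rolls, separating almost certain wins from almost certain losses is
PSPACE-Hard for polynomially many pieces and EXPTIME-Hard for binary piece
counts.

The main remaining question is the exact complexity for polynomially many
pieces and no turn limit. Our simulation uses up fresh pieces at every step. To
run for exponentially many steps with few pieces, it would have to recycle them
through captures, against an opponent who is free to refuse.

\end{document}
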